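# Two Wide Layers Remove All Bad Valleys from Deep Neural Networks for Any Non-Polynomial Continuous Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ding and Sun proved that a deep network with $N$ neurons in its last hidden layer, trained on $N$ samples, has no compact bad basin for any continuous activation. Their theorem does not exclude unbounded bad valleys, and we show that such valleys occur. We then prove that all bad valleys disappear if the first hidden layer also has at least $N-1$ neurons and the activation is not a polynomial. The layers in between may have any depth and any widths, including width one. From every point there is a path that first keeps the training outputs exactly fixed and then strictly decreases the convex loss to its infimum. The result is sharp: it fails if either of the two widths is lowered by one, and it fails for every non-constant polynomial activation.

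## 1 Introduction

Large neural networks are routinely trained to small error although their loss is non-convex. A common explanation is that width removes the regions in which local search could be trapped. Li, Ding and Sun [1] proved a version of this statement for every depth and every continuous activation: if the last hidden layer has at least as many neurons as there are samples, then no compact sub-optimal set is surrounded by a barrier.

Compactness is a serious restriction. A wide layer with linearly dependent features always creates a line of constant loss, so a trap may simply extend to infinity. For one hidden layer, width $N$ is known to exclude these traps too [3]. Does the same hold for deep networks with general activations? If not, which other layers have to be wide?

### 1.1 Main Contributions

We show that it is enough to widen the first hidden layer. Suppose that the first and last hidden layers have at least $N-1$ and $N$ neurons, and that their activations are continuous and non-polynomial. Then the loss has a non-increasing path from **every** point to the global infimum. No initial perturbation is used, and no monotonicity or smoothness of the activations is assumed. The middle layers can be arbitrarily narrow.

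Compared with [1], we add two hypotheses: a wide first layer and non-polynomial activations. We prove that neither can be dropped. The thresholds $N-1$ and $N$ are both exact, even for generic inputs. Without the added hypotheses, we recover the theorem of [1] by a short argument that needs no assumption on the data.

The proof separates the samples one at a time. The wide first layer lets us move one sample through the middle layers while the others stay still. The wide last layer cancels the effect of this motion on the output. The main difficulty is to keep the cancellation exact, with continuous weights, at the moment when two samples part.

### 1.2 Related Works and Discussions

The use of a full-rank hidden layer goes back at least to Yu and Chen [12]. Venturi, Bandeira and Bruna [3] obtained non-increasing paths for one hidden layer and general continuous activations, by moving redundant neurons. The journal version [2] of [1] points out that this technique does not readily extend to deep networks. It also allows a pyramid of monotone layers after the wide layer, but its conclusion still concerns compact basins.

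Earlier results on unbounded valleys of deep networks restrict either the activation or all the widths. Nguyen, Mukkamala and Hein [4] treat a class of analytic, strictly increasing activations. Nguyen [5] needs only one wide layer, followed by decreasing widths, for a class of strictly monotone activations with range $\mathbb R$. His result for activations such as ReLU requires every hidden layer to be wide, as does that of Lederer [8]. Petzka and Sminchisescu [7] obtain non-increasing paths in pyramidal networks after a small perturbation. To our knowledge, no earlier work covers general continuous activations together with narrow layers.

We borrow several tools. The neuron exchanges in Lemma 2 follow [3, 5], and the use of one spare neuron for connectivity follows [6]. Lemma 1 is a variant of the classical interpolation property of non-polynomial activations [13]. For nowhere monotone activations we use the mountain climbing theorem of Homma and Keleti [14, 15].

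Finally, barriers in shallow networks of smaller width are bounded approximately in [10, 11]. Our result is exact, but it concerns the existence of paths and makes no claim about the convergence of gradient descent.

### 1.3 Paper Organization

Section 2 fixes the model. Section 3 states the main theorem and the examples showing its sharpness. Section 4 proves the theorem, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries

Consider a fully connected network with $H\ge1$ hidden layers, of widths $d_1,\dots,d_H\ge1$. The input and output dimensions $d_0$ and $d_{H+1}$ are arbitrary. For inputs $X=[x_1,\dots,x_N]$, put $T_0=X$ and

$$Z_i=W_iT_{i-1}+b_i\mathbf 1^\top,\qquad T_i=\sigma_i(Z_i)\quad(1\le i\le H),\qquad \hat Y=W_{H+1}T_H .$$

Each activation $\sigma_i$ acts entrywise. This is the model of [1, Eqs. (1)–(2)], except that the activation may depend on the layer. Our proofs use the hidden biases.

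We write $W$ for the collection of all weights and biases. The empirical loss is

$$E(W)=l(\hat Y(W)),$$

where the labels are absorbed into the function $l:\mathbb R^{d_{H+1}\times N}\to\mathbb R$.

We call $(W_H,b_H,W_{H+1})$ the *head* of the network. The $s$-th column of $T_{H-1}$ is the *code* of sample $s$. Samples with the same code receive the same output, however wide the head is.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1**

- **A1** The inputs $x_1,\dots,x_N$ are distinct.
- **A2** The function $l$ is convex.
- **A3** $d_1\ge N-1$ and $d_H\ge N$.
- **A4** All $\sigma_i$ are continuous and non-constant, and $\sigma_1,\sigma_H$ are not polynomials.

A1 loses no generality, since repeated inputs can be merged and the resulting loss is still convex. A3 places no condition on $d_2,\dots,d_{H-1}$. A4 allows ReLU, sigmoid, Swish and sine, as well as staircase functions and nowhere differentiable functions.

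### 3.2 Main Theorem

All paths in this paper are continuous.

**Definition 1 (Flat path, descent path)** *A path of weights is flat if $\hat Y$ is constant along it. A path $W(t)$, $t\ge0$, is a descent path if $E(W(t))$ is non-increasing and tends to $\inf E$.*

**Definition 2 (Bad valley)** *A valley is a path component of a set $\{E<c\}$ or $\{E\le c\}$. It is bad if the infimum of $E$ on it exceeds $\inf E$.*

**Theorem 1** *Suppose that Assumption 1 holds. Then every $W$ is joined by a flat path to a point $W'$ with $\operatorname{rank}T_H=N$. Unless $W$ is a global minimizer, the path can be continued from $W'$, moving only $W_{H+1}$, so that $E$ strictly decreases to $\inf E=\inf l$. If $l$ attains its infimum, this continuation can be taken to be a segment ending at a global minimizer.*

The flat part cannot be omitted, because non-strict bad local minima exist in wide networks [1, 9].

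To compare with [1], call a non-empty closed set $S$ a *setwise strict local minimum* if, for some $\varepsilon>0$, we have $E(W)<E(V)$ whenever $W\in S$, $V\notin S$ and $\|W-V\|\le\varepsilon$. The loss is *weakly global* if every **compact** such set contains a global minimizer.

**Corollary 1 (Non-Existence of Bad Valleys)** *Under Assumption 1, $E$ has no bad valley. Moreover, every setwise strict local minimum $S$, bounded or not, satisfies $\inf_S E=\inf E$.*

**Proof:** By Theorem 1, every point starts a descent path. This path stays in each valley containing the point. A non-increasing path that starts in $S$ also stays in $S$. Otherwise, just after its first exit time, it would visit points of higher loss than the exit point. □

The next statement describes what remains under the hypotheses of [1], and contains [1, Theorem 1].

**Proposition 1** *Suppose only that $l$ is convex, the activations are continuous and $d_H\ge N$. Then every point starts a descent path or a flat ray. In particular, $E$ is weakly global.*

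**Proof:** If $\operatorname{rank}T_H<N$, there is $B\ne0$ with $BT_H=0$, and $W_{H+1}+tB$ gives a flat ray.

Otherwise $T_H$ has a left inverse $T_H^+$. Every path of outputs $Y(t)$ starting at $\hat Y(W)$ is then realized by

$$W_{H+1}(t)=W_{H+1}+\big(Y(t)-Y(0)\big)T_H^+. \tag{1}$$

Let $c<l(Y(0))$ be a value of $l$. Move on a segment toward a point of value $c$, and stop when $l$ first equals $c$. By convexity, $l$ strictly decreases on this segment. If $l$ has a minimum, take $c=\min l$; no motion is needed if we start at that value. If it has none, repeat with a sequence of values decreasing to $\inf l$. This gives a descent path.

Finally, these paths cannot leave a setwise strict local minimum $S$. If $S$ is compact, it contains no ray, so it contains a descent path and $\min_SE=\inf E$. □

Theorem 1 thus says that a descent path is always available. Its proof also gives three extensions.

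1. *Any loss.* The flat path does not depend on $l$. By (1), every path of outputs starting at $\hat Y(W)$ can be followed after a flat path. So, even without convexity, $E$ has a descent path from $W$ whenever $l$ has one from $\hat Y(W)$.
2. *Any middle block.* For $H\ge3$, the map from a column of $Z_2$ to its code may be replaced by any family of continuous maps $g_\theta$. We only need that $\theta$ ranges over a path-connected set and that some $g_\theta$ is non-constant. If the initial $g_\theta$ is non-constant, then $\theta$ is never moved.
3. *Independent inputs.* If the inputs are affinely independent, the condition on $d_1$ is unnecessary. In this case $Z_1$ can be moved freely, and it plays the role of $Z_2$ in the proof.

### 3.3 Examples of Bad Valleys

**Proposition 2** *Let the inputs be distinct and the output scalar. In each of the cases (i)–(iii), there are labels and a continuous, piecewise linear, non-polynomial activation, used in all layers, for which the square loss has minimum zero and has a bad valley.*

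*(i) $d_H\le N-1$, with any depth and any other widths.*

*(ii) $H\ge2$, $d_1\le N-2$ and $d_2=1$, where the affine hull of $x_1,\dots,x_{d_1}$ contains all inputs. The other widths are arbitrary.*

*(iii) $H\ge2$, $d_0=1$ and $2d_1+2\le N$, with any other widths.*

*Furthermore:*

*(iv) Let the activation be any polynomial of degree $D\ge1$. Take $N=D+2$ linearly independent inputs, hidden widths $(N,1,N)$ and two outputs. Then $E$ has a bad valley for some strongly convex quadratic $l$.*

Case (ii) applies with $d_1=N-2$ to almost every $X$ whenever $N\ge d_0+3$. Hence neither bound in A3 can be lowered. Cases (i) and (iii) show that widening the middle cannot make up for a narrow end layer. Case (iv) shows that polynomials must be excluded from A4.

For generic inputs and $d_H\ge N$, cases (ii)–(iv) satisfy all hypotheses of [1]. These losses are weakly global and nevertheless have bad valleys.

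## 4 Proof of Theorem 1

The proof has three steps. We first rearrange a wide layer while its inputs are fixed. We then show that one spare neuron lets two equal inputs move apart without changing the output. Finally, we use the first layer to separate all codes.

**Step 1: Rearrange a wide layer.**

**Lemma 1** *Let $\sigma$ be continuous and not a polynomial. Let $u_1=0,u_2,\dots,u_n$ be distinct reals, and let $I$ be a non-empty open interval. If $w\mapsto\sum_kc_k\sigma(wu_k+b)$ is affine for every $b\in I$, then $c_2=\dots=c_n=0$. Consequently, for any dense subset $D\subset I$, the vectors $(\sigma(wu_k+b))_{k\le n}$ with $b\in D$ or $w=0$ span $\mathbb R^n$.*

Given distinct points $\zeta_1,\dots,\zeta_n\in\mathbb R^d$, the *feature vector* of a neuron $(w,b)$ is $(\sigma(w^\top\zeta_k+b))_{k\le n}$.

**Lemma 2** *Let $\sigma$ be continuous and not a polynomial, and fix $y_1,\dots,y_n\in\mathbb R^K$. Let $\mathcal F$ be the set of parameters for which*

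$$F(\zeta)=\sum_{j=1}^m a_j\,\sigma(w_j^\top\zeta+b_j),\qquad a_j\in\mathbb R^K, \tag{2}$$

*satisfies $F(\zeta_k)=y_k$ for all $k$.*

*(a) If $m\ge n$, every point of $\mathcal F$ is joined within $\mathcal F$ to a point whose feature vectors span $\mathbb R^n$. If (2) also has an additive parameter $a_0$, and $\mathbf 1$ is counted as a feature vector, then $m\ge n-1$ suffices.*

*(b) If $m\ge n+1$, then $\mathcal F$ is path-connected.*

**Step 2: Separate two equal inputs at constant output.**

In the next theorem, $u$ describes the motion of a code. It is produced by the middle layers, so it may oscillate or return to zero infinitely often.

**Theorem 2** *Let $\sigma$ be continuous and not a polynomial. Let $u_1=0,u_2,\dots,u_n$ be distinct reals, and let $y_1,\dots,y_n\in\mathbb R^K$. Let $u:[0,1]\to\mathbb R$ be continuous, with $u(0)=0$ and $u\not\equiv0$.*

*Then there are a continuous $\tau:[0,1]\to[0,1]$ with $\tau(0)=0$ and networks $F_t:\mathbb R\to\mathbb R^K$ of the form (2), with $n+1$ neurons and parameters continuous in $t$, such that*

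$$F_t(u_k)=y_k\quad(1\le k\le n),\qquad F_t\big(u(\tau(t))\big)=y_1$$

*for all $t\in[0,1]$, and $u(\tau(1))\notin\{u_1,\dots,u_n\}$.*

The proof is given in Section 4.1.

**Step 3: Separate all codes.**

**Proof (of Theorem 1):** It suffices to find a flat path to a point where the $N$ codes are distinct. Lemma 2(a), applied to the head, then gives $\operatorname{rank}T_H=N$, and the proof of Proposition 1 supplies the strictly decreasing continuation. If $H=1$ or $N=1$, the codes are already distinct. Assume $H,N\ge2$.

Apply the second form of Lemma 2(a) to the first layer, with the columns of $Z_2$ as prescribed values and $a_0=b_2$. Keeping $Z_2$ fixed, we reach

$$\operatorname{rank}\begin{bmatrix}T_1\\ \mathbf 1^\top\end{bmatrix}=N. \tag{3}$$

The columns of $T_1$ are now distinct, which settles the case $H=2$.

Let $H\ge3$, and keep $(W_1,b_1)$ fixed from now on. As in (1), condition (3) lets us realize any path of $Z_2$ from its current value by moving $(W_2,b_2)$. Write $z_s$ for the columns of $Z_2$. The code of sample $s$ is $g(z_s)$, where $g:\mathbb R^{d_2}\to\mathbb R^{d_{H-1}}$ is the continuous map defined by the middle layers.

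*We first make $g$ non-constant.* Some choice of middle weights has this property. Indeed, the first neuron of layer 2 is a non-constant function of $z$. If the first neuron of layer $i-1$ takes two different values, we can map them affinely to two points where $\sigma_i$ differs. Induction on $i$ gives the required weights.

If the current $g$ is constant, all samples have the same code and the same output. A head with $W_H=0$ can produce this output, since $\sigma_H\not\equiv0$. Lemma 2(b), with $n=1$, gives a flat path to such a head. The output is now independent of the middle weights, so we can move them to make $g$ non-constant.

*We next increase the number of codes.* Suppose that the distinct codes are $\zeta_1,\dots,\zeta_n$, with $n<N$, and that their outputs are $y_1,\dots,y_n$. After relabeling, some sample $s$ shares the code $\zeta_1$ with another sample. Choose $z'$ with $g(z')\ne\zeta_1$, and put $z(r)=(1-r)z_s+rz'$. For a generic vector $e$, the quantities

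$$u_k=e^\top(\zeta_k-\zeta_1),\qquad u(r)=e^\top\big(g(z(r))-\zeta_1\big)$$

satisfy the hypotheses of Theorem 2. Take $\tau$ and $F_t$ from that theorem, with $\sigma=\sigma_H$.

Since $d_H\ge n+1$, the maps $\zeta\mapsto F_t(e^\top(\zeta-\zeta_1))$ form a path of heads, after padding with zero neurons. By Lemma 2(b), a flat path leads from the current head to the start of this path. Now follow the path of heads while moving column $s$ of $Z_2$ along $z(\tau(t))$ and keeping all other columns fixed. By Theorem 2, every output stays constant. At the end, sample $s$ has a new code, and each old code is still held by some sample.

After at most $N-1$ repetitions, all codes are distinct. □

### 4.1 Proof of Theorem 2

We use two classical facts about a continuous monotone function on an interval [16, Chapter IV]. It is differentiable almost everywhere. If it is non-constant and its derivative vanishes almost everywhere, then its derivative is $+\infty$ or $-\infty$ at some interior point (de la Vallée Poussin).

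We also use the following published result.

**Lemma 3 (Mountain climbing [14, 15])** *Let $f_1,f_2:[0,1]\to[0,1]$ be continuous, fix $0$ and $1$, and have no interval of constancy. Then there are continuous $h_1,h_2:[0,1]\to[0,1]$, fixing $0$ and $1$, with $f_1\circ h_1=f_2\circ h_2$.*

The next variant allows plateaus and repeated zeros, at the cost of a continuous factor.

**Lemma 4** *Let $\kappa,\ell:[0,1]\to[0,\infty)$ be continuous and vanish at $0$. Suppose that $\kappa\not\equiv0$ and that $\ell>0$ on $(0,1]$. Then there are continuous $\tau,\theta:[0,1]\to[0,1]$ and $\rho:[0,1]\to(0,\infty)$ such that*

$$\tau(0)=0,\qquad \kappa\circ\tau\not\equiv0,\qquad \ell\circ\theta=\rho\cdot(\kappa\circ\tau),$$

*and $\rho=1$ wherever $\kappa\circ\tau=0$.*

**Proof (of Theorem 2):** Feature vectors are taken at $u_1,\dots,u_n$.

**Case 1: $\sigma$ is monotone on some open interval $I$.**

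Let $D\subset I$ be the dense set where $\sigma$ has a finite derivative. By Lemma 1, there are neurons $f_j(v)=\sigma(w_jv+b_j)$, $j\le n$, with independent feature vectors, such that $b_j\in D$ or $w_j=0$ for each $j$. All $f_j$ are differentiable at $v=0$. Let $F$ be the combination of these neurons with $F(u_k)=y_k$ for all $k$.

We will take $\tau(t)=t\,t_1$, where $t_1$ is the first time that $|u|$ reaches a small $\delta>0$. For small $\delta$ this time exists, $|u\circ\tau|\le\delta$, and $u(t_1)\notin\{u_1,\dots,u_n\}$.

If $\sigma$ is constant on $I$, then $F$ is constant near $0$, and $F_t=F$ works. Assume from now on that $\sigma$ is not constant on $I$.

For a further neuron $f(v)=\sigma(wv+b)$, let $\psi_f$ be $f$ minus the combination of $f_1,\dots,f_n$ with the same feature vector. Thus $\psi_f(u_k)=0$ for all $k$. We claim that, for some $f$, the derivative $\psi_f'(0)$ exists and is non-zero, possibly infinite.

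For $b\in D$ we have

$$\psi_f'(0)=w\sigma'(b)-\sum_{k=1}^nc_k\,\sigma(wu_k+b), \tag{4}$$

where the $c_k$ depend only on $f_1,\dots,f_n$ and the points $u_k$. If (4) is ever non-zero, the claim holds. Otherwise, the sum in (4) is affine in $w$ for every $b\in D$, and by continuity for every $b\in I$. Lemma 1 gives $c_2=\dots=c_n=0$. Hence $w\sigma'(b)=c_1\sigma(b)$ for all $w$, so $\sigma'=0$ on $D$. Then $\sigma$ has an infinite derivative at some $b\in I$, and $f(v)=\sigma(v+b)$ proves the claim.

Fix such an $f$, and write $\psi=\psi_f$. If $\psi'(0)$ is finite, replace $F$ by $F-F'(0)\psi/\psi'(0)$. This preserves the values at the $u_k$ and makes $F'(0)=0$. If $\psi'(0)$ is infinite, leave $F$ unchanged. In both cases $\psi(v)\ne0$ for small $v\ne0$, and

$$R(v)=\frac{F(v)-y_1}{\psi(v)}\longrightarrow0\qquad(v\to0).$$

With $R(0)=0$, the function $R$ is continuous on $[-\delta,\delta]$ for small $\delta$. The networks

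$$F_t=F-R\big(u(\tau(t))\big)\,\psi$$

use only the neurons $f,f_1,\dots,f_n$ and have all the required properties.

**Case 2: $\sigma$ is monotone on no interval.**

Here we arrange that each neuron takes equal values at the two separating points.

Call $b$ a *peak* if there are $\alpha<b<\beta$ with

$$\sigma(b)=\max_{[\alpha,\beta]}\sigma>\max\{\sigma(\alpha),\sigma(\beta)\}.$$

Peaks are dense. Indeed, on an interval without peaks $\sigma$ is quasi-convex, and hence monotone on some subinterval. By Lemma 1 and a small perturbation, we can choose neurons $(w_j,b_j)$, $j\le n$, with independent feature vectors, such that every $w_j\ne0$ and every $b_j$ is a peak.

Fix $j$ and a level slightly below $\sigma(b_j)$. Let $\alpha'<b_j<\beta'$ be the nearest points on either side at which $\sigma$ has this level. On both $[\alpha',b_j]$ and $[b_j,\beta']$, the function $\sigma$ has the same range, takes its extreme values at the endpoints, and has no interval of constancy. After rescaling, Lemma 3 gives paths $p_j\le b_j\le q_j$, running from $b_j$ to $\alpha'$ and $\beta'$ respectively, with $\sigma\circ p_j=\sigma\circ q_j$. Discard everything before the last time at which $p_j=q_j$, and rescale time. We obtain

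$$p_j(0)=q_j(0)=b_j,\qquad p_j<q_j\ \text{ on }(0,1],\qquad \sigma\circ p_j=\sigma\circ q_j. \tag{5}$$

Put $\ell_j=(q_j-p_j)/|w_j|$. Apply Lemma 4 to $|u|$ and $\ell_1$, then to the reparametrized $|u|$ and $\ell_2$, and so on. At each stage, compose the previously obtained functions with the new time change. This gives continuous $\tau,\theta_j,\rho_j$, with $\tau(0)=0$, such that $v=u\circ\tau$ is not identically zero and

$$\ell_j(\theta_j(t))=\rho_j(t)\,|v(t)|\qquad(1\le j\le n). \tag{6}$$

Whenever $v(t)=0$, we have $\rho_j(t)=1$ and $\theta_j(t)=0$. Define the continuous parameters

$$w_j(t)=\rho_j(t)w_j,\qquad b_j(t)=\tfrac12\Big(p_j(\theta_j(t))+q_j(\theta_j(t))-w_j(t)v(t)\Big).$$

By (6), the two numbers $b_j(t)$ and $b_j(t)+w_j(t)v(t)$ are $p_j(\theta_j(t))$ and $q_j(\theta_j(t))$ in some order. By (5), neuron $j$ therefore takes the same value at $0$ and at $v(t)$.

Let $t_0=\inf\{t:v(t)\ne0\}$. On $[0,t_0]$ the neurons equal the original ones. Choose $t_1>t_0$ with $v(t_1)\ne0$, so close to $t_0$ that the feature vectors stay independent on $[0,t_1]$ and $v(t_1)\notin\{u_2,\dots,u_n\}$. On this interval, the equations $F_t(u_k)=y_k$ determine continuous output weights, and

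$$F_t(v(t))=F_t(0)=y_1 .$$

Rescaling $[0,t_1]$ to $[0,1]$ and adding one zero neuron completes the proof. □

## 5 Conclusions

A wide last hidden layer excludes compact bad basins, but unbounded bad valleys can remain. Adding a wide first hidden layer excludes all of them, for every non-polynomial continuous activation and whatever lies between the two layers. Both width thresholds are exact when the middle widths are unrestricted. For a prescribed wide second layer, our bounds on the required first-layer width still differ by a factor of two, and closing this gap is left open.

## A Proof of Lemma 1

Fix $k\ge2$. In the sense of distributions on $\mathbb R\times I$, apply the operator

$$\partial_w^2\prod_{j\notin\{1,k\}}(\partial_w-u_j\partial_b)$$

to $\sum_jc_j\sigma(wu_j+b)$. The result is zero, because the sum is affine in $w$. The operator also annihilates every term other than the $k$-th. Hence

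$$c_k\,u_k^2\prod_{j\notin\{1,k\}}(u_k-u_j)\ \sigma^{(n)}(wu_k+b)=0 .$$

Since $u_k\ne0$, the map $(w,b)\mapsto wu_k+b$ is a submersion from $\mathbb R\times I$ onto $\mathbb R$. If $c_k\ne0$, then $\sigma^{(n)}=0$ on $\mathbb R$, so $\sigma$ is a polynomial. Thus $c_k=0$.

If $c$ is orthogonal to all the listed vectors, then by continuity the sum vanishes on $\mathbb R\times I$. So $c_2=\dots=c_n=0$. A neuron with $w=0$ and $\sigma(b)\ne0$ then gives $c_1=0$. □

## B Proof of Lemma 2

Project the $\zeta_k$ onto a line on which they remain distinct, and translate the first projection to $0$. Lemma 1 shows that the feature vectors of all possible neurons span $\mathbb R^n$.

Call a neuron *idle* if its output weight is zero. Two moves stay within $\mathcal F$: changing the incoming parameters of an idle neuron, and moving linearly between two feasible choices of output weights.

(a) Suppose that the current feature vectors do not span $\mathbb R^n$. There are at least $n$ of them, so they are dependent. Since $\mathbf 1\ne0$, in both versions of the statement some neuron's feature vector is a combination of the remaining vectors. Make this neuron idle by the second move. Then move it so that its feature vector lies outside the current span. The rank increases, and we repeat.

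(b) Take two points of $\mathcal F$. By (a) and the second move, we may assume that each has a set of $n$ neurons whose feature vectors form a basis, and that all its other neurons are idle. Call these sets of incoming parameters $B$ and $B'$.

Suppose that $f'\in B'\setminus B$. The expansion of its feature vector in the basis $B$ involves some $f\in B\setminus B'$, because $B'$ is independent. Place $f'$ in a spare position, which exists since $m>n$. Then move the output weights to the solution supported on $(B\setminus\{f\})\cup\{f'\}$. After at most $n$ such exchanges, $B=B'$.

A neuron can be relocated by copying its incoming parameters to a spare position and transferring its output weight. With one spare position, we can thus put the neurons of $B$ in any prescribed positions. The output weights of the two points then agree by uniqueness. Finally, we match the idle neurons. □

## C Proof of Lemma 4

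For $\lambda>0$, put

$$\tilde\kappa(t)=\kappa(t)\big(1+\lambda t\kappa(t)\big),\qquad \tilde\ell(t)=\ell(t)\big(1+\lambda t\ell(t)\big).$$

On an interval where $\kappa>0$, the function $\tilde\kappa$ is constant for at most one $\lambda$. Otherwise both $\kappa$ and $t\kappa^2$ would be constant there. The same holds for $\ell$. By considering intervals with rational endpoints, we can fix $\lambda$ so that neither $\tilde\kappa$ nor $\tilde\ell$ is a positive constant on any interval.

Choose $h_0>0$ below the maxima of both functions, and let $T$ be the first time that $\tilde\kappa=h_0$. For $0<h\le h_0$, let $m(h)$ be the first time that $\tilde\ell=h$. Since $\tilde\ell>0$ on $(0,1]$, we have $m(h)\to0$ as $h\to0$.

We construct $\tau,\theta$ on $[0,T]$ with $\tilde\kappa\circ\tau=\tilde\ell\circ\theta$. Where $\tilde\kappa(t)=0$, set $\tau(t)=t$ and $\theta(t)=0$. The rest of $[0,T]$ consists of countably many intervals $(\alpha,\beta)$, with $\tilde\kappa=0$ at both ends, and one last interval $(\alpha,T]$. In each interval choose a point $\gamma$ at which $\tilde\kappa$ takes its maximum $h$. In the last one, take $\gamma=T$.

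Apply Lemma 3, after rescaling, to $\tilde\kappa|_{[\alpha,\gamma]}$ and $\tilde\ell|_{[0,m(h)]}$. This gives continuous maps

$$\tau:[\alpha,\gamma]\to[\alpha,\gamma],\qquad \theta:[\alpha,\gamma]\to[0,m(h)]$$

with $\tilde\kappa\circ\tau=\tilde\ell\circ\theta$, where $\tau$ fixes both endpoints, $\theta(\alpha)=0$ and $\theta(\gamma)=m(h)$. Except in the last interval, do the same on $[\gamma,\beta]$ with time reversed. The two definitions agree at $\gamma$.

On each interval, $|\tau(t)-t|$ is at most its length, and $\theta\le m(h)$. For any $\varepsilon>0$, only finitely many intervals have length above $\varepsilon$. By uniform continuity, only finitely many have $h>\varepsilon$. Therefore $\tau(t)-t$ and $\theta(t)$ are uniform limits of the continuous functions obtained by keeping finitely many intervals and setting the rest to zero. Hence $\tau$ and $\theta$ are continuous.

We have $\tau(0)=0$ and $\kappa(\tau(T))=\kappa(T)>0$. The identity $\tilde\kappa\circ\tau=\tilde\ell\circ\theta$ says that $\ell\circ\theta=\rho\cdot(\kappa\circ\tau)$, where

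$$\rho=\frac{1+\lambda\,\tau\,\kappa(\tau)}{1+\lambda\,\theta\,\ell(\theta)} .$$

This function is continuous and positive, and it equals $1$ wherever $\kappa\circ\tau=0$. Rescale the time interval $[0,T]$ to $[0,1]$. □

## D Proof of Proposition 2

For (i)–(iii), let $E=\sum_s(\hat y_s-y_s)^2$. Choose an affine function of the input whose values $\xi_s$ at the samples are distinct and lie in $(0,1)$. Choose $r>0$ so that the intervals $[\xi_s-r,\xi_s+r]$ are disjoint subsets of $(0,1)$.

We set $\sigma(t)=t$ on $[0,1]$, so that one neuron per layer can copy any values in $[0,1]$ through the network. Below we also prescribe $\sigma$ at the points $\xi_s-1$ and on finitely many disjoint intervals around points $j+\xi_s$, with integers $j\ge1$. We extend it to a bounded, continuous, piecewise linear function. This function is not a polynomial.

**(i)** Put $m=d_H$ and $\phi_j=e_j-e_N\in\mathbb R^N$ for $j\le m$, where the $e_j$ are the standard basis vectors. The $\phi_j$ are independent and orthogonal to $\mathbf 1$. Take $y=\sum_j\phi_j-\mathbf 1$, and set

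$$\sigma(\xi_s-1)=y_s,\qquad \sigma(j+\xi_s+v)=(\phi_j)_s+|v|\quad(|v|\le r).$$

The values $\xi_s$ can be passed to the last hidden layer. One neuron with pre-activations $\xi_s-1$ then attains zero loss. We can also realize a point $W^*$ with $(Z_H)_{js}=j+\xi_s$ and all output weights $a_j=1$.

The loss depends only on $(a,Z_H)$. Write $(Z_H)_{js}=j+\xi_s+v_{js}$. On the box $|a_j-1|\le\frac12$, $|v_{js}|\le r$, we have

$$E=N+2\sum_{j,s}a_j|v_{js}|+\Big\|\sum_j(a_j-1)\phi_j+\sum_ja_j|v_j|\Big\|^2,$$

where $|v_j|=(|v_{js}|)_s$. Thus $E\ge N$ on the box, with equality only at its center. By compactness, $E\ge c>N$ on its boundary. On the valley of $\{E<c\}$ containing $W^*$, the pair $(a,Z_H)$ therefore stays inside the box. This valley is bad.

**(ii)** Put $k=d_1$. Choose $\eta\in(0,r]$ so that any affine function bounded in absolute value by $\eta$ at $x_1,\dots,x_k$ is bounded by $r$ at all inputs. Take $y_s=2$ for $s\le k$, $y_N=1$, and all other labels zero. In particular, $y_{N-1}=0$. Set $\sigma(\xi_s-1)=y_s/2$. Computing these values in the first layer, copying them and using output weight $2$ gives zero loss.

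For $j\le k$, set

$$\sigma(j+\xi_s+v)=\begin{cases}\mathbb 1_{j=s}-\dfrac1{2k}-\dfrac{2k|v|}{\eta},& s\le k,\ |v|\le\eta,\\[2mm] 0,& s>k,\ |v|\le r.\end{cases}$$

Write $(Z_1)_{js}=j+\xi_s+v_{js}$, and note that $v_{js}$ is an affine function of $x_s$. As long as $|v_{js}|\le\eta$ for all $j,s\le k$, we have

$$T_1=[\,I-A,\ 0\,],\qquad A_{js}=\frac1{2k}+\frac{2k|v_{js}|}{\eta}.$$

Samples $N-1$ and $N$ then have equal outputs, so $E\ge\frac12$.

Start with $v=0$, where $A$ has spectral radius $\frac12$. Choose $b_2=0$ and the row vector $W_2$ with $W_2(I-A)=\mathbf 1^\top$. Copy the resulting values and use output weight $2$. This gives a point $W^*$ with $E=1$.

Suppose that a path from $W^*$ in $\{E<2\}$ reaches $|v_{js}|=\eta$ for some $j,s\le k$, and stop it at the first such time. No entry of $W_2(I-A)$ vanishes along this path. Otherwise a sample with label $2$ would have the same output as sample $N-1$, forcing $E\ge2$. Hence $W_2(I-A)$ stays entrywise positive.

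At the end of the path, $(A^2)_{jj}\ge A_{js}A_{sj}\ge1$, so the spectral radius of $A$ is at least $1$. At some time it therefore equals $1$. The Perron–Frobenius theorem then gives a positive vector $\pi$ with $(I-A)\pi=0$. This contradicts the positivity of $W_2(I-A)$. Thus $E\ge\frac12$ on the valley of $\{E<2\}$ containing $W^*$.

**(iii)** Put $k=d_1$. Since $d_0=1$, there is $\eta\in(0,r]$ such that any affine function bounded in absolute value by $\eta$ at two of the inputs is bounded by $r$ at all of them. Take $y_{2j-1}=2$ for $j\le k$, $y_N=1$, and all other labels zero. As in (ii), setting $\sigma(\xi_s-1)=y_s/2$ makes zero loss attainable.

For $j\le k$, set

$$\sigma(j+\xi_s+v)=\begin{cases}1-|v|/\eta,& s=2j-1,\ |v|\le\eta,\\ |v|/\eta,& s=2j,\ |v|\le\eta,\\ 0,&\text{all other } s,\ |v|\le r.\end{cases}$$

Define $v_{js}$ as in (ii). Start with $v=0$, sum the first-layer outputs, copy the sum and use output weight $2$. This gives a point $W^*$ with $E=1$.

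Suppose that $|v_{j,2j-1}|\le\eta$ and $|v_{j,2j}|\le\eta$ for all $j$. Then samples $N-1$ and $N$ coincide after the first layer, so $E\ge\frac12$. Moreover, samples $2j-1$ and $2j$ can differ only at neuron $j$, where their difference is

$$1-\frac{|v_{j,2j-1}|+|v_{j,2j}|}{\eta}.$$

If this difference vanishes, then $E\ge2$. Along any path from $W^*$ in $\{E<2\}$ it therefore stays positive, and none of these deviations reaches $\eta$. Hence $E\ge\frac12$ on this valley.

**(iv)** Let $t_s$ be the scalar code of sample $s$. Each output is a polynomial of degree at most $D$ in $t_s$. Every pair of such polynomials is realized by some head, because $D+1$ translates of $\sigma$ span them. The inputs are independent and $\sigma(\mathbb R)$ contains an open interval $J$, so $T_1$ can be made invertible. Hence every code vector in $J^N$ is attainable.

It follows that the matrices $Y^0$ and $Y^1$ with columns

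$$Y^0_s=(s,\,0)^\top,\qquad Y^1_s=\big(0,\,(-1)^ss\big)^\top$$

are both attainable: take the codes to be an affine image of the non-zero row. In particular, $Y^0$ is attained at a point $W^*$ with $t_1<\dots<t_N$.

Let $\Lambda$ be the line through $Y^0$ and $Y^1$. Any two columns of a matrix on $\Lambda$ are at distance at least $\frac12$. So a matrix with two equal columns is at Frobenius distance at least $\frac14$ from $\Lambda$. Put $c=\|Y^0-Y^1\|_F^2+1$ and

$$l(\hat Y)=\|\hat Y-Y^1\|_F^2+16c\,\operatorname{dist}(\hat Y,\Lambda)^2 .$$

This is a strongly convex quadratic, with $\min E=0$ and $E(W^*)=c-1$.

On $\{E<c\}$ the output columns, and hence the codes, are distinct. So $t_1<\dots<t_N$ throughout the valley containing $W^*$. A polynomial of degree at most $D$ cannot strictly alternate in sign at $D+2$ increasing points. Thus some entry of the second output row differs from its target by at least $1$. Hence $E\ge1$ on this valley. □
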